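# What nested Monte Carlo optimizes in informative Bayesian experiments, and a noise-independent correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the Bayesian experimental designs selected by nested Monte Carlo gradients when the number $M$ of inner prior samples is small compared with the exponential of the expected information gain. In smooth models with $s$ parameters and small Gaussian noise, the standard estimator maximizes a Rényi entropy of order $1-2/s$ (for $s\ge3$), and the prior contrastive estimator maximizes one of order $2$. The expected information gain corresponds to order $1$, and either estimator can select the worst available design. We then show that multiplying each standard gradient sample by an explicit scalar makes its bias $O(M^{-2/s})$ for $s\ge3$, and its second moment bounded, uniformly in the noise level. No further model evaluations are needed. Within a class containing both estimators, this correction is essentially the only one that preserves stationary designs.

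## 1. Introduction

This paper concerns the design that stochastic gradient ascent returns when the expected information gain is replaced by a nested Monte Carlo approximation. Let $\theta\in\mathbb R^s$ have prior density $\pi_0$. Under a design $\xi$ in a compact convex set $\mathcal X\subset\mathbb R^d$, we observe
$$Y=f_\xi(\theta,\epsilon)=g_\xi(\theta)+\sigma A_\xi(\theta)\epsilon,\qquad \epsilon\sim N(0,\mathrm{Id}_n),\quad 0<\sigma\le1, \tag{1.1}$$
with $\epsilon$ independent of $\theta$. Write $\rho(Y\mid\theta,\xi)$ for the likelihood and $\rho(Y\mid\xi)$ for its prior mean. The goal is to maximize the expected information gain [16]
$$U(\xi)=\mathbb E[\log\rho(Y\mid\theta,\xi)-\log\rho(Y\mid\xi)].$$

For independent prior samples $\theta'_1,\dots,\theta'_M$, put
$$\Lambda_M=\log\rho(Y\mid\theta,\xi)-\log\sum_{m=1}^M\rho(Y\mid\theta'_m,\xi). \tag{1.2}$$
The standard nested method [13, 19] ascends $\mathbb E[\Lambda_M]+\log M$. Prior contrastive estimation (PCE) [8, 9] ascends $\log(M+1)-\mathbb E\log(1+e^{-\Lambda_M})$.

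Goda, Hironaka, Kitade and Foster [12] identified the standard objective for $M=1$ and showed that it can lead the search in the wrong direction. They observed that larger values of $M$ lead to other wrong designs, and they removed the bias by a randomized multilevel Monte Carlo (MLMC) method. We ask which designs a fixed $M$ selects, and whether the same $M$ samples could be made to select the right one.

The known bias bounds of order $1/M$ [4, 18, 19] hold for a fixed model. They are uninformative when $M\ll e^U\asymp\sigma^{-s}$, which is the usual situation for a precise experiment. We prove three results that cover this range.

1. The standard and contrastive methods maximize Rényi criteria of orders $1-2/s$ and $2$ (Theorem 2.3). As $M$ grows within this range, their designs stabilize, in general at the wrong place.
2. There is an explicit function $\Phi_s$, depending only on $s$, such that $\Phi_s(\Lambda_M)$ yields estimators of $U$ and $\nabla U$ whose bias tends to zero uniformly in $\sigma$ (Theorem 3.1).
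3. Up to an affine transformation, no other function in a natural class preserves stationary designs (Theorem 3.2).

Several earlier results are close to ours. Contrastive lower bounds are known to saturate near $\log M$ [17, 20], and Ao and Li [2] discuss the consequences for design. These bounds do not locate the maximizer. Dinkel et al. [7] recently observed that the standard bias typically amplifies differences between designs and so helps to rank them. Theorem 2.3 explains this for linear models with small noise, and shows that it can fail for nonlinear ones. Criteria of Rényi type have also been adopted deliberately [1, 22].

The mechanism behind the first result is the classical relation between nearest-neighbour distances and Rényi entropies [15, 23]. The order $2$ parallels the dominance of pairwise errors in low-rate random coding [10]. Our correction interpolates between nested Monte Carlo and the Kozachenko–Leonenko entropy estimator [5, 14]. A different combination of kernel and nearest-neighbour methods, also with a universal bias correction, appears in [11]. Laplace-based importance sampling [4, 12, 21] is the established remedy for small noise. It needs the prior density and derivatives in $\theta$, and our estimator needs neither. We are not aware of an earlier noise-uniform guarantee for a gradient estimator based on prior samples.

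Section 2 identifies the limiting criteria, and Section 3 constructs the correction. Section 4 works out two test cases, and Section 5 concludes. The theorems are proved in the appendices.

## 2. Gradients with a fixed number of inner samples

### 2.1. Setting

Throughout, $a=s/2$ and $z_+=\max(z,0)$. The symbol $\nabla$ denotes differentiation in $\xi$ with $\theta$, $\epsilon$ and the inner samples held fixed, so that $Y$ moves according to (1.1). We always assume the following.

**Assumption 2.1.**

1. The density $\pi_0$ is positive and smooth, and all its moments are finite. The derivatives of $\log\pi_0$ of each order at least two are bounded.
2. The maps $g$ and $A$ are smooth in $(\theta,\xi)$ for $\xi$ in a neighbourhood of $\mathcal X$. The matrices $J_\xi=\partial_\theta g_\xi$, $A_\xi$ and $A_\xi^{-1}$ are bounded, as is each of their derivatives. Moreover $|g_\xi(\theta)-g_\xi(\theta')|\ge c|\theta-\theta'|$ for some $c>0$.

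The statistic $\Lambda_M$ is invariant under changes of coordinates in $\theta$ and in $Y$. The assumption therefore only has to hold in some coordinates, which the user need not know.

Let $W$ be the logarithm of a standard exponential variable. Its distribution function is $F(z)=1-\exp(-e^z)$. For $\phi\in C^1(\mathbb R)$ with bounded derivative, we call $\Phi(z)=\mathbb E\phi(z+W)$ the *link generated by* $\phi$, and we set
$$U_M^\phi(\xi)=\mathbb E\,\Phi(\Lambda_M).$$
An unbiased estimator of $\nabla U_M^\phi$ is $\Phi'(\Lambda_M)\psi_{\xi,M}$, where $\psi_{\xi,M}=\nabla\Lambda_M$ is the standard gradient sample of [12].

Up to additive constants, the standard method has $\phi'=1$. PCE has $\phi'=1-F$, which gives $\Phi'(z)=1/(1+e^z)$.

Our analysis starts from a form of the Gumbel trick (see [3]). For given $(\theta,\epsilon)$, define
$$D(\theta')=\log\frac{\rho(Y\mid\theta,\xi)}{\rho(Y\mid\theta',\xi)},\qquad L(z)=\int F(z-D(\theta'))\,\pi_0(\theta')\,d\theta'.$$
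Then $L$ is an increasing bijection from $\mathbb R$ to $(0,1)$. Denote its inverse by $Q$.

**Proposition 2.2.** *Let $B=1-e^{-\mathcal E/M}$, where $\mathcal E$ is an independent standard exponential variable. Then $U_M^\phi=\mathbb E\,\phi(Q(B))$.*

*Proof.* Conditionally on $(\theta,\epsilon)$,
$$\mathbb P(\Lambda_M+W>z)=\mathbb E\exp\Big(-\sum_m e^{z-D(\theta'_m)}\Big)=(1-L(z))^M=\mathbb P(Q(B)>z).\qquad\square$$

### 2.2. The limiting design criteria

Define
$$I_\xi=J_\xi^\top(A_\xi A_\xi^\top)^{-1}J_\xi,\qquad \nu_\xi(\theta)=\frac{\pi_0(\theta)}{\sqrt{\det I_\xi(\theta)}}.$$
Here $I_\xi/\sigma^2$ is the leading part of the Fisher information, and $\nu_\xi$ is the prior density with respect to the volume of $I_\xi$. Its Rényi entropies are
$$H_\alpha(\xi)=\frac{\log\mathbb E[\nu_\xi(\theta)^{\alpha-1}]}{1-\alpha}\quad(\alpha>0,\ \alpha\ne1),\qquad H_1(\xi)=-\mathbb E\log\nu_\xi(\theta).$$
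Maximizing $H_1$ is Bayesian D-optimality. As $\sigma\to0$, uniformly on $\mathcal X$,
$$U+s\log\sigma\to H_1-a\log(2\pi e),\qquad \nabla U\to\nabla H_1. \tag{2.1}$$
This approximation is classical [6], and we verify it in Appendix B. The objectives $U_M^\phi$ have different limits.

**Theorem 2.3.** *Let $\sigma\to0$ and $M\sigma^s\to0$. Consider either of the following cases.*

1. *$M\to\infty$, and $\phi'(z)\sim z^{\kappa-1}$ as $z\to\infty$ for some $|\kappa|<a$. Put $\alpha=1-\kappa/a$. This includes the standard method for $s\ge3$, with $\alpha=1-2/s$.*
2. *The link is that of PCE, and $M\ge1$ may stay bounded. Put $\alpha=2$.*

*Then, uniformly on $\mathcal X$,*
$$(M\sigma^s)^{1-\alpha}\,\nabla U_M^\phi\ \longrightarrow\ c_\phi\,e^{(1-\alpha)H_\alpha}\,\nabla H_\alpha, \tag{2.2}$$
*where $c_\phi>0$ depends only on $\phi$ and $s$. Every accumulation point of maximizers of $U_M^\phi$ maximizes $H_\alpha$.*

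The proof is in Appendix B.

**Remark 2.4.** For any tolerance there are constants $M_1$ and $c_1$ such that every $M$ with $M_1\le M\le c_1\sigma^{-s}$ gives a design within that tolerance of $\arg\max H_\alpha$. A design that stays unchanged under repeated doubling of $M$ may therefore still be far from optimal.

The theorem also bounds the cost of multilevel debiasing from below.

**Corollary 2.5.** *Let $s\ge3$ and $\nabla H_{1-2/s}(\xi)\neq0$. Consider the unbiased MLMC estimator of [12] with prior sampling, inner sample sizes $M_\ell=M_02^\ell$ for a fixed $M_0$, and any level probabilities $w_\ell$. For small $\sigma$, its second moment times its expected number of inner samples is at least $c\sigma^{-s}$.*

*Proof.* For every $\ell\ge1$, the product satisfies
$$\Big(\sum_k\frac{\mathbb E|\Delta\psi_{\xi,k}|^2}{w_k}\Big)\Big(\sum_k w_kM_k\Big)\ge M_\ell\,\big|\mathbb E\psi_{\xi,M_\ell}-\mathbb E\psi_{\xi,M_\ell/2}\big|^2,$$
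where $\Delta\psi_{\xi,k}$ is the correction at level $k$. By (2.2), the last difference has norm at least $c(M_\ell\sigma^s)^{-2/s}$ when $M_\ell$ is large and $M_\ell\sigma^s\le c_1$. Choose $\ell$ with $c_1/2<M_\ell\sigma^s\le c_1$. $\square$

## 3. Noise-independent gradient estimation

### 3.1. Construction

Theorem 2.3 suggests a link that grows logarithmically at $+\infty$, since $\kappa=0$ gives $\alpha=1$. Consistency at fixed $\sigma$ suggests one that is linear at $-\infty$. We now specify the transition between the two.

Let $\mathfrak m(dx)=x^{a-1}dx/\Gamma(a)$ on $(0,\infty)$, and define
$$V(z)=\int F(z-x)\,\mathfrak m(dx)=\sum_{k\ge1}\frac{(-1)^{k-1}e^{kz}}{k!\,k^a}. \tag{3.1}$$
Let $G$ and $G'$ be gamma variables with unit scale and shapes $a$ and $\lceil a\rceil-a$, so that $G'=0$ when $s$ is even. Set
$$\phi_s(z)=\mathbb E\big[(1+\partial_z)^{\lceil a\rceil}\log V(z-G')\big]-a. \tag{3.2}$$
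On functions of polynomial growth, $1+\partial_z$ inverts convolution with the standard exponential density. Hence
$$\mathbb E\,\phi_s(z-G)=\log V(z)-a. \tag{3.3}$$

Let $\Phi_s$ be the link generated by $\phi_s$. It is a function of one variable and can be tabulated once for each $s$. Our estimators are
$$\widehat U_M=\Phi_s(\Lambda_M)+\sum_{m=1}^M\frac1m,\qquad \widehat\psi_{\xi,M}=\Phi_s'(\Lambda_M)\,\psi_{\xi,M}. \tag{3.4}$$

### 3.2. Uniform bias and uniqueness

**Theorem 3.1.** *Let $\gamma=2/s$ if $s\ge3$, and let $\gamma\in(0,1)$ be arbitrary if $s\le2$. There is a constant $C$ such that, for all $M\ge1$, $0<\sigma\le1$ and $\xi\in\mathcal X$,*
$$\big|\mathbb E\widehat U_M-U(\xi)\big|+\big|\mathbb E\widehat\psi_{\xi,M}-\nabla U(\xi)\big|\le CM^{-\gamma},\qquad \mathbb E\big|\widehat\psi_{\xi,M}\big|^2\le C.$$

In particular, a maximizer of $\mathbb E\widehat U_M$ loses at most $2CM^{-\gamma}$ in expected information gain, however large $U$ is.

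**Theorem 3.2.** *Fix $K>0$ and let $M=\lceil K\sigma^{-s}\rceil$. Let $\phi$ generate a link, with $|\phi'(z)|\le C(1+z_+)^{\kappa-1}$ for some $0\le\kappa<a$. The following are equivalent.*

1. *In every model satisfying Assumption 2.1, $\nabla U_M^\phi(\xi)\to0$ as $\sigma\to0$ at each design where $\nabla U(\xi)\to0$.*
2. *$\phi=c_1\phi_s+c_2$ for some constants $c_1,c_2$.*

Thus no fixed multiple of $\sigma^{-s}$ inner samples repairs PCE, or the standard method with $s\ge3$. The two theorems are proved in Appendices C and D.

### 3.3. Stochastic optimization

**Algorithm 1.** Choose $M$, $\mu>0$ and $\xi_0\in\mathcal X$. For $t=0,1,\dots,T-1$:

1. Draw $\theta$, $\epsilon$ and $\theta'_1,\dots,\theta'_M$.
2. Compute $\Lambda_M$ and $\psi_{\xi_t,M}$ as in the standard method.
3. Let $\xi_{t+1}$ be the projection onto $\mathcal X$ of $\ \xi_t+\frac{2}{\mu(t+2)}\Phi_s'(\Lambda_M)\psi_{\xi_t,M}$.

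**Corollary 3.3.** *If $U$ is $\mu$-strongly concave with maximizer $\xi^*$, then*
$$\mathbb E|\xi_T-\xi^*|^2\le C\mu^{-2}(T^{-1}+M^{-2\gamma}),$$
*with $C$ independent of $\sigma$. For given $\mu$, root-mean-square accuracy $\varepsilon$ costs $O(\varepsilon^{-2-1/\gamma})$ likelihood evaluations at every noise level.*

*Proof.* Let $\beta=CM^{-\gamma}$ bound the gradient bias, and put $e_t=\mathbb E|\xi_t-\xi^*|^2-\beta^2/\mu^2$. Expand the square, and use strong concavity together with $2\beta|x|\le\mu|x|^2+\beta^2/\mu$. This gives
$$e_{t+1}\le\frac{t}{t+2}\,e_t+\frac{4C}{\mu^2(t+2)^2}.$$
Multiply by $(t+1)(t+2)$ and sum over $t$. $\square$

## 4. Test cases

Both cases are treated analytically.

### 4.1. Linear models

Suppose that $g_\xi(\theta)=J_\xi\theta$ and that $A_\xi$ does not depend on $\theta$. Then every $H_\alpha$ equals $\frac12\log\det I_\xi$ plus a constant. All the methods in Theorem 2.3 therefore find the right design in the limit, and PCE does so even with $M=1$.

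Differences between designs are magnified by a factor of order $(M\sigma^s)^{-2/s}$ in the standard method, and multiplied by a factor of order $M\sigma^s$ in PCE. This agrees with the amplification and compression reported in [7]. It also shows that linear benchmarks cannot distinguish the limiting criteria.

The test case of [12] is linear in logarithmic coordinates, with $s=2$. Theorem 3.1 applies to it on compact intervals of positive designs.

### 4.2. A model in which the worst design is selected

Let $\theta\sim N(0,\mathrm{Id}_s)$. For a smooth function $\zeta$ that is bounded together with its derivatives, consider
$$Y=\theta+\sigma e^{-\xi\zeta(\theta)/s}\epsilon,\qquad\text{so that}\qquad \nu_\xi=\pi_0e^{-\xi\zeta}. \tag{4.1}$$
Take $\zeta(\theta)=\cos\theta_1-0.7$. Then $H_1$ is linear in $\xi$, with slope $e^{-1/2}-0.7<-0.09$. For $\alpha\neq1$,
$$H_\alpha(\xi)-H_\alpha(0)=\frac{\log\mathbb E\,e^{(1-\alpha)\xi(\cos X-0.7)}}{1-\alpha},\qquad X\sim N(0,1/\alpha).$$

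For $\alpha<1$ this function is convex, and its slope tends to $0.3$ as $\xi\to\infty$. On $\mathcal X=[0,K]$ with $K$ large, the standard method ($s\ge3$) therefore selects $K$ in the limit of Theorem 2.3, whereas the optimum is $0$.

For $\alpha=2$ the function is concave, with slope $e^{-1/4}-0.7>0$ at zero. On $\mathcal X=[-K,0]$, PCE therefore selects $0$, whereas the optimum is $-K$.

In each case the selected design minimizes $H_1$. The limiting loss exceeds $0.09K$ nats and can be made arbitrarily large.

## 5. Conclusion

With far fewer than $e^U$ inner samples, the usual nested estimators optimize well-defined Rényi criteria that differ from the expected information gain. The same samples suffice to find a nearly optimal design once the link $\Phi_s$ is applied, and their number need not grow as the noise decreases.

The standard method with $s\le2$ is not covered by Theorem 2.3, because the corresponding Rényi integral diverges. Assumption 2.1 excludes degenerate Fisher information, and so does not cover the pharmacokinetic model of [12]. Our constants depend on $s$, and we do not claim that the cost in Corollary 3.3 is optimal among all algorithms.

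## Appendix A. Auxiliary estimates

Put $\omega=1+|\theta|^2+|\epsilon|^2$. The letter $P$ stands for a quantity $C\omega^m$, which may change from line to line. Constants never depend on $\theta,\epsilon,\xi,\sigma,M$ or $b\in(0,1)$. For a function $h$ of $\xi$, write $\|h\|=|h|+|\nabla h|$. We abbreviate
$$Q=Q(b),\qquad\lambda=b\sigma^{-s},\qquad D_*=\inf D,\qquad\iota=-\log\int e^{-D}\pi_0 .$$
Note that $U=\mathbb E\iota$.

By Assumption 2.1, $|\log\pi_0(\theta)|\le C\omega$ and $|\partial_\theta\log\pi_0(\theta)|\le C\sqrt\omega$. The density $\pi_0$ is bounded, because it is at least $c\pi_0(\theta)$ on half of the unit ball about any $\theta$. By Hölder's inequality, $\int p^{1-\gamma}$ is bounded in terms of the moments of a density $p$ whenever $0<\gamma<1$. The moments of $Y$ are bounded uniformly in $\sigma$ and $\xi$. A second use of Hölder's inequality thus gives
$$\mathbb E\big[P\,\pi_0(\theta)^{-\gamma}\big]+\mathbb E\big[P\,\rho(Y\mid\xi)^{-\gamma}\big]\le C\qquad(0\le\gamma<1). \tag{A.1}$$

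Suppressing $\xi$, we have
$$D(\theta')=\frac12\Big|A(\theta')^{-1}\Big(\frac{g(\theta)-g(\theta')}\sigma+A(\theta)\epsilon\Big)\Big|^2-\frac{|\epsilon|^2}2+\log\Big|\frac{\det A(\theta')}{\det A(\theta)}\Big|.$$
With $r=|\theta'-\theta|/\sigma$, it follows that
$$cr^2-C\omega\le D\le C(r^2+\omega),\qquad|\nabla D|\le C(D_++\omega),\qquad -C\omega\le D_*\le0. \tag{A.2}$$

**Lemma A.1.** *We have $V(z)\asymp e^{\min(z,0)}(1+z_+)^a$ and $0<V'/V\le C/(1+z_+)$. As $z\to\infty$,*
$$V(z)\sim\frac{z^a}{\Gamma(a+1)},\qquad \frac{V'(z)}{V(z)}\sim \frac az,\qquad\phi_s'(z)=\frac az+O(z^{-2}).$$
*The derivatives $\phi_s'$ and $\phi_s''$ are bounded. The function $\tilde\phi(z)=\phi_s(z)-z$ and its first two derivatives are $O(e^z)$ for $z\le0$.*

*Proof.* By (3.1), $\log V(z)-z$ is an analytic function of $e^z\in[0,1]$ that vanishes at $0$. Also, $V$ is the convolution of $x_+^a/\Gamma(a+1)$ with the Schwartz density $F'$. Hence the $j$th derivative of $\log V(z)-\log(z^a/\Gamma(a+1))$ is $O(z^{-1-j})$ at $+\infty$. Insert these two expansions in (3.2), using $\mathbb EG'=\lceil a\rceil-a$. $\square$

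Let $\langle\cdot\rangle_z$ be the mean over $\theta'$ under the density proportional to $F'(z-D)\pi_0$, that is, to $e^{-D}\exp(-e^{z-D})\pi_0$. The case $z=-\infty$ is the posterior mean, written $\langle\cdot\rangle$. Differentiating $L(Q)=b$ and the definition of $\iota$ gives
$$\nabla Q=\langle\nabla D\rangle_Q,\qquad\nabla\iota=\langle\nabla D\rangle.$$

**Lemma A.2.** *Let $\delta=1/(4s)$. For all $z\in[-\infty,\infty)$ and $b\in(0,1)$,*
$$\langle D^2+|\nabla D|^2\rangle_z\le C(z_++\omega)^2,\qquad|\nabla Q|\le P(1+Q_+),\qquad\|\iota+s\log\sigma\|\le C\omega, \tag{A.3}$$
$$\lambda^{1/a}/P\le1+Q_+\le P(1-b)^{-\delta}\min\big\{\sigma^{-2},\,1+(\lambda/\pi_0(\theta))^{1/a}\big\}. \tag{A.4}$$

*Proof.* Let $\tau=z_++\omega$. For a large constant $C_1$, the shell $C_1\tau\le r^2\le2C_1\tau$ has volume at least $c\sigma^s$. On it, $z\le D\le C\tau$ and $\pi_0\ge e^{-C\tau}$. Using also (A.2) and the boundedness of $\pi_0$, we get
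$$\int e^{-D}\exp(-e^{z-D})\pi_0\ge\sigma^se^{-C\tau},\qquad\int(e^{-D}+e^{-D/2})\pi_0\le\sigma^se^{C\omega}.$$
These inequalities bound $\iota+s\log\sigma$ and show that $\langle e^{D/2}\rangle_z\le e^{C\tau}$. Hence $\langle D_+^2\rangle_z\le C\tau^2$, and (A.3) follows from (A.2).

Next, (A.2) gives
$$L(z)\le C\sigma^sV(z+C\omega), \tag{A.5}$$
which at $z=Q$ is the lower bound in (A.4). Markov's inequality of order $4s$, applied to $1-b=\mathbb P(D+W>Q\mid\theta,\epsilon)$, gives $\sigma^2Q_+\le P(1-b)^{-\delta}$.

For the remaining bound we may assume that $Q$ exceeds a large multiple of $\omega$. Then $D\le Q$ on the ball $r^2\le cQ$. Also $\pi_0\ge c\pi_0(\theta)$ within distance $\omega^{-1/2}$ of $\theta$. Therefore
$$b\ge c\,\pi_0(\theta)\min(\sigma^2Q,1/\omega)^a.$$
The Markov bound implies $\sigma^2Q\le P(1-b)^{-\delta}\min(\sigma^2Q,1/\omega)$. Together these complete (A.4). $\square$

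These bounds justify differentiating Proposition 2.2 under the expectation:
$$\nabla U_M^\phi=\mathbb E\big[\phi'(Q(B))\,\nabla Q(B)\big]. \tag{A.6}$$

Let $G_\xi=|\Pi_\xi\epsilon|^2/2$, where $\Pi_\xi$ is the orthogonal projection onto the range of $A_\xi(\theta)^{-1}J_\xi(\theta)$. Given $\theta$, it has the law of $G$ for every $\xi$.

**Lemma A.3.** *There is $P_0=C\omega^m$ such that the following holds whenever $\sigma P_0\le1$. The minimum $D_*$ is smooth in $\xi$, and there is a smooth $\hat\nu>0$ with*
$$\|D_*+G_\xi\|+\big\|\log\hat\nu-\log\big((2\pi)^a\nu_\xi(\theta)\big)\big\|\le P\sigma. \tag{A.7}$$
*For $h\in C^1[0,\infty)$ independent of $\xi$, with $h,h'=O(e^{-x/2})$, define the linear functional $R$ by*
$$\int h(D-D_*)\,\pi_0=\hat\nu\sigma^s\Big(\int h\,d\mathfrak m+R[h]\Big).$$
*Then, with $x_1=c/(\omega\sigma^2)$,*
$$\|R[h]\|\le P\sigma^2\Big(\int x|h|\,d\mathfrak m+\sup_{x\ge x_1}e^{x/2}(|h|+|h'|)\Big). \tag{A.8}$$

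*Proof.* Put $\eta=\sigma\epsilon$ and $\mathcal D(u)=\sigma^2D(\theta+u)$. For $|u|,|\eta|\le1$, this is a smooth function of $(u,\xi,\eta,\sigma^2)$ whose derivatives are bounded uniformly in $\theta$. At $(\eta,\sigma^2)=0$ it has a minimum at $u=0$, with uniformly positive definite Hessian $I_\xi(\theta)$.

When $\sigma^2\omega$ is small, the implicit function theorem gives a unique critical point $\hat u$ in a fixed ball, with $\|\hat u\|\le P\sigma$. By (A.2), $\mathcal D(u)\ge c|u|^2-C\sigma^2\omega$, and $\mathcal D(0)=0$. So $\hat u$ is the global minimizer. In the norm $\|\cdot\|$,
$$\partial_u\mathcal D(0)=-(A^{-1}J)^\top\eta+O(P\sigma^2),\qquad\partial_u^2\mathcal D(0)=I_\xi+O(P\sigma).$$
Taylor's formula now gives $\|\mathcal D(\hat u)+\sigma^2G_\xi\|\le P\sigma^3$.

We next apply the Morse lemma with parameters. Write $\mathcal D(\hat u+y)-\mathcal D(\hat u)=\frac12y^\top S(y)y$ using the integral Taylor remainder, and set $v=S(y)^{1/2}y$. On a fixed ball $|v|\le v_0$, this change of variables has an inverse $u=\Xi(v)$ with uniformly bounded derivatives in $(v,\xi)$. If $v_0$ is small, the quadratic lower bound on $\mathcal D$ shows that its image is the entire set $\{\mathcal D-\mathcal D(\hat u)\le v_0^2/2\}$. Define
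$$p(v)=\pi_0(\theta+\Xi(v))\,|\det\partial_v\Xi(v)|,\qquad\hat\nu=(2\pi)^ap(0).$$
Since $p(0)=\pi_0(\theta+\hat u)\det(\partial_u^2\mathcal D(\hat u))^{-1/2}$, we obtain (A.7).

On $|v|^2\le v_0^2/\omega$, the derivatives of $p(v)/p(0)$ in $(v,\xi)$ up to order three are bounded by $P$. The linear term in $v$ averages to zero on spheres. The average of $p(v)/p(0)$ over $|v|^2=2\sigma^2x$ is therefore $1+O(P\sigma^2x)$ in the norm $\|\cdot\|$.

Let $x_1=v_0^2/(4\omega\sigma^2)$. With a smooth cutoff, split $h=h_1+h_2$, where $h_1$ is supported in $[0,2x_1]$ and $h_2$ in $[x_1,\infty)$. Polar coordinates give $\|R[h_1]\|\le P\sigma^2\int x|h|\,d\mathfrak m$. Also $|\int h_2\,d\mathfrak m|\le x_1^{-1}\int x|h|\,d\mathfrak m$. Finally $|\nabla(D-D_*)|\le P(1+D-D_*)$, so
$$\Big\|\frac1{\hat\nu\sigma^s}\int h_2(D-D_*)\pi_0\Big\|\le P\sigma^{-s}e^{C\omega-x_1/4}\sup_{x\ge x_1}e^{x/2}(|h|+|h'|).$$
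If $P_0$ is large enough, then $\sigma^{-s}e^{C\omega-x_1/4}\le\sigma^2$. This proves (A.8). $\square$

Write $R_0=R[e^{-x}]$, $j_z(x)=F(z-x)/V(z)$ and $q=Q-D_*$. By definition,
$$e^{D_*-\iota}=\hat\nu\sigma^s(1+R_0),\qquad L(z+D_*)=\hat\nu\sigma^sV(z)(1+R[j_z]). \tag{A.9}$$

**Lemma A.4.** *After enlarging $P_0$, the following holds when $\sigma P_0\le1$. For $z\le x_1/2$,*
$$\|R_0\|\le P\sigma^2,\qquad\|R[j_z]\|\le P\sigma^2(1+z_+),\qquad|\partial_zR[j_z]|\le P\sigma^2. \tag{A.10}$$
*If also $bP_0\le\pi_0(\theta)$, then*
$$q\le x_1/2,\qquad |R_0|,|R[j_q]|\le\tfrac12,\qquad\sigma^sV(q)\le Cb/\pi_0(\theta),\qquad|\nabla q|\le P(1+q_+). \tag{A.11}$$
*Consequently, for fixed $(\theta,\epsilon)$ and as $\sigma,b\to0$ in any manner, uniformly in $\xi$,*
$$\Big\|\log V(q)-\log\frac{\lambda}{(2\pi)^a\nu_\xi(\theta)}\Big\|\to0,\qquad\|Q-q+G_\xi\|\to0. \tag{A.12}$$

*Proof.* We have
$$\int xF(z-x)\,\mathfrak m(dx)\le C(1+z_+)V(z),\qquad \int xF'(z-x)\,\mathfrak m(dx)=aV(z).$$
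For $x\ge x_1\ge2z$, the function $j_z$ and its derivatives up to order two are $O(e^{z_+-x})=O(e^{-x/2})$. Applying (A.8) to $e^{-x}$, $j_z$ and $\partial_zj_z$ gives (A.10).

Choose $P_1=C\omega^m$ large, and then $P_0$ larger still. We can arrange that $z_1=1/(P_1\sigma^2)$ lies in $[1,x_1/2]$, and that $|R_0|,|R[j_z]|\le1/2$ for all $z\le z_1$. By (A.9),
$$L(z_1+D_*)\ge c\,\pi_0(\theta)P_1^{-a}\ge\pi_0(\theta)/P_0\ge b.$$
Hence $q\le z_1$, and (A.9) at $z=q$ bounds $V(q)$. The bound on $\nabla q$ follows from (A.3), (A.7) and $Q\le q$.

By the chain rule,
$$\|\log(1+R[j_q])\|\le P\sigma^2(1+q_+)\le P\big(\sigma^2+(b/\pi_0(\theta))^{1/a}\big).$$
Together with (A.7) and (A.9), this gives (A.12). $\square$

## Appendix B. Proof of Theorem 2.3

By (A.7), (A.9) and (A.10), $\iota+s\log\sigma\to-G_\xi-\log((2\pi)^a\nu_\xi)$ in $C^1(\mathcal X)$ for fixed $(\theta,\epsilon)$. The convergence is dominated by (A.3), which proves (2.1).

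*Case 1.* Fix $(\theta,\epsilon,\mathcal E)$ and take $b=B$. Then $b\to0$ and $\lambda\sim\mathcal E/(M\sigma^s)\to\infty$. By (A.12) and Lemma A.1, uniformly in $\xi$,
$$(M\sigma^s)^{1/a}Q\to\frac1{2\pi}\Big(\frac{\Gamma(a+1)\,\mathcal E}{\nu_\xi}\Big)^{1/a},\qquad\frac{\nabla Q}{Q}\to-\frac{\nabla\log\nu_\xi}{a}.$$

By (A.3), $|\phi'(Q)\nabla Q|\le P(1+Q_+)^\kappa$. Since $1-e^{-\mathcal E}\le MB\le\mathcal E$ and $M\sigma^s$ is bounded, (A.4) yields
$$(M\sigma^s)^{\kappa/a}|\phi'(Q)\nabla Q|\le\begin{cases}Pe^{\kappa\delta\mathcal E}\big(1+\mathcal E/\pi_0(\theta)\big)^{\kappa/a},&\kappa\ge0,\\ P(1-e^{-\mathcal E})^{\kappa/a},&\kappa<0.\end{cases} \tag{B.1}$$
Both bounds are integrable, by (A.1) and $|\kappa|<a$. Dominated convergence in (A.6) gives the uniform limit
$$-c_\phi\,\mathbb E\big[\nu_\xi^{-\kappa/a}\nabla\log\nu_\xi\big],\qquad c_\phi=\frac{\Gamma(1+\kappa/a)\,\Gamma(a+1)^{\kappa/a}}{a(2\pi)^\kappa}.$$
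This is (2.2).

*Case 2.* Substituting $b=L(z)$ in (A.6) gives
$$\nabla U_M^\phi=-M\,\mathbb E\int\phi'(z)(1-L(z))^{M-1}\nabla L(z)\,dz.$$
Fix $(\theta,\epsilon,z)$. By (A.7), (A.9) and (A.10),
$$\sigma^{-s}L(z)\to(2\pi)^a\nu_\xi V(z+G_\xi)\quad\text{in }C^1(\mathcal X).$$
In particular $(1-L(z))^{M-1}\to1$.

Since $F'\le F$, the bounds (A.3) and (A.5) give $\sigma^{-s}|\nabla L(z)|\le P(1+z_+)V(z+C\omega)$. The integral of the right side against $\phi'=1-F$ is at most $P$. Dominated convergence therefore yields
$$(M\sigma^s)^{-1}\nabla U_M^\phi\to-(2\pi)^a\,\nabla\,\mathbb E\Big[\nu_\xi\int\phi'(z)V(z+G_\xi)\,dz\Big].$$
The law of $G_\xi$ given $\theta$ is always that of $G$. So the limit is $-c_\phi\nabla\mathbb E\nu_\xi$ for a constant $c_\phi>0$, which is (2.2).

In both cases the right side of (2.2) is the gradient of a strictly increasing function of $H_\alpha$. As $\mathcal X$ is compact and convex, the rescaled objectives converge uniformly to this function after constants are subtracted. The claim about maximizers follows. $\square$

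## Appendix C. Proof of Theorem 3.1

**Step 1: a formula for the bias.** The quantity $Q-\log\rho(Y\mid\theta,\xi)$ depends on $(\theta,\epsilon)$ only through $Y$. Given $Y$, the outer sample $\theta$ has the posterior law. Hence $\mathbb E\tilde\phi(Q)=\mathbb E\langle\tilde\phi(Q-D)\rangle$. Also $-\mathbb E\log B=\sum_{m\le M}1/m$. Proposition 2.2 now gives, for every $\xi$,
$$\mathbb E\widehat U_M-U=\mathbb E\,\Delta(B),\qquad\Delta(b)=Q-\iota-\log b+\langle\tilde\phi(Q-D)\rangle. \tag{C.1}$$
With Cov denoting posterior covariance,
$$\nabla\Delta=\nabla Q-\nabla\iota+\big\langle\tilde\phi'(Q-D)(\nabla Q-\nabla D)\big\rangle-\operatorname{Cov}\big(\tilde\phi(Q-D),\nabla D\big). \tag{C.2}$$

**Step 2: a bound valid everywhere.** Put
$$\bar w=e^{\iota-D_*}=\sup_{\theta'}\frac{\rho(Y\mid\theta',\xi)}{\rho(Y\mid\xi)}.$$
We claim that
$$\|\Delta(b)\|\le P(1-b)^{-\delta}\min(1,b\bar w). \tag{C.3}$$

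The first three terms of (C.2) add up to $\langle\phi_s'(Q-D)(\nabla Q-\nabla D)\rangle$. By Lemma A.1, $\tilde\phi$ is Lipschitz and
$$|\phi_s'(Q-D)|\le C\,\frac{1+|D|}{1+Q_+}.$$
Thus (A.3) gives $|\nabla\Delta|\le P$ for all $b$. In particular, (C.1) may be differentiated under the expectation.

The inequalities $y(1-y/2)\le1-e^{-y}\le y$ imply
$$e^{z-\iota}\big(1-\tfrac12e^{z-D_*}\big)\le L(z)\le e^{z-\iota}. \tag{C.4}$$

Suppose first that $b\bar w\le1/4$. Taking $z=\iota+\log(2b)$ in (C.4) shows that $e^{Q-D_*}\le2b\bar w$, so $Q\le0$. Taking $z=Q$ then gives $0\le Q-\iota-\log b\le2b\bar w$. By Lemma A.1, both $\tilde\phi(Q-D)$ and $\tilde\phi'(Q-D)$ are $O(b\bar w)$. The density of $\langle\cdot\rangle_Q$ with respect to the posterior is $1+O(b\bar w)$, so $|\nabla Q-\nabla\iota|\le Pb\bar w$. This proves (C.3) in the first case.

Suppose next that $b\bar w>1/4$. Only $|\Delta|$ remains to be bounded. By (C.4),
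$$Q\ge\iota+\log b=\log(b\bar w)+D_*\ge-C\omega.$$
By (A.3), $\log\lambda\ge-C\omega$ as well. Lemma A.1 and (A.3) then give
$$\Delta=\langle\phi_s(Q-D)+D\rangle-\iota-\log b=a\log(1+Q_+)-\log\lambda+O(\omega).$$
Now (A.4) and $|\log\pi_0(\theta)|\le C\omega$ give $|\Delta|\le P(1-b)^{-\delta}$. This completes (C.3).

**Step 3: cancellation of the leading term.** Assume $\sigma P_0\le1$ and $bP_0\le\pi_0(\theta)$. These conditions do not involve $\xi$. The identity (3.3) says that $\mathbb E\tilde\phi(z-G)=\log V(z)-z$. Define
$$k_z(x)=\big(\tilde\phi(z-x)-\mathbb E\tilde\phi(z-G)\big)e^{-x},$$
so that $\int k_z\,d\mathfrak m=0$. By Lemma A.3 and (A.9),
$$\langle\tilde\phi(Q-D)\rangle=\log V(q)-q+\frac{R[k_q]}{1+R_0},$$
$$Q-\iota-\log b=q-\log V(q)+\log\frac{1+R_0}{1+R[j_q]}.$$
The leading terms cancel. Hence $\Delta=\mathcal K(q)$, where
$$\mathcal K(z)=\log\frac{1+R_0}{1+R[j_z]}+\frac{R[k_z]}{1+R_0}.$$

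For all $z$, the functions $k_z$ and $\partial_zk_z$ and their $x$-derivatives are $O((1+x)e^{-x})$. If $q\ge0$, then (A.8), (A.10), (A.11) and the chain rule give
$$\|\Delta\|\le P\sigma^2(1+q)\le P\,(b/\pi_0(\theta))^{1/a}.$$

For $z\le0$, the functions $k_z$ and $j_z-e^{-x}$ are $O(e^{z-x})$, together with their derivatives in $(z,x)$ up to order two. This follows from Lemma A.1 and the series for $F$ and $V$. If $q\le0$, the same argument, using $R[j_z]-R_0=R[j_z-e^{-x}]$, gives
$$\|\Delta\|\le P\sigma^2e^q\le P(\sigma^se^q)^\gamma\le P\,(b/\pi_0(\theta))^\gamma.$$
Here we used $s\gamma\le2$ and $\gamma<1$.

Since $b\le\pi_0(\theta)$ and $\gamma\le1/a$, the bound $\|\Delta\|\le P(b/\pi_0(\theta))^\gamma$ holds for both signs of $q$.

**Step 4: integration.** If $bP_0>\pi_0(\theta)$, then $1\le P(b/\pi_0(\theta))^\gamma$. If $\sigma P_0>1$, then $\bar w\le C\sigma^{-n}/\rho(Y\mid\xi)\le P/\rho(Y\mid\xi)$. We use (C.3) in these two cases and Step 3 otherwise. In all cases,
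$$\|\Delta(b)\|\le P(1-b)^{-\delta}\,b^\gamma\big(\pi_0(\theta)^{-\gamma}+\rho(Y\mid\xi)^{-\gamma}\big).$$
Moreover $\mathbb E[(1-B)^{-\delta}B^\gamma]\le M^{-\gamma}\,\mathbb E[e^{\delta\mathcal E}\mathcal E^\gamma]$. Both bias bounds now follow from (A.1) and (C.1).

**Step 5: the second moment.** Write $D_m=D(\theta'_m)$ and $p_m=e^{\Lambda_M-D_m}$, so that $\psi_{\xi,M}=\sum_mp_m\nabla D_m$. Take independent copies $W_m$ of $W$, and let $Z=\min_m(D_m+W_m)$ be attained at the index $N$.

Given the outer and inner samples, $N$ has law $(p_m)$, while $Z-\Lambda_M$ is independent of $N$ and distributed as $W$. By Lemma A.1, $|\Phi_s'(z)|\le C/(1+z_+)$. Jensen's inequality and $\mathbb P(W\le0)>1/2$ give
$$\mathbb E|\widehat\psi_{\xi,M}|^2\le C\,\mathbb E\frac{|\nabla D_N|^2}{(1+(\Lambda_M)_+)^2}\le2C\,\mathbb E\frac{|\nabla D_N|^2}{(1+Z_+)^2}.$$
Given only $(\theta,\epsilon)$ and $Z=z$, the sample $\theta'_N$ has density proportional to $F'(z-D)\pi_0$. By (A.3), the last expectation is at most $C\,\mathbb E\omega^2$. $\square$

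## Appendix D. Proof of Theorem 3.2

The second statement implies the first by Theorem 3.1.

For the converse, fix $(\theta,\epsilon,\mathcal E)$ and take $b=B$. Then $\lambda\to\mathcal E/K$. Put $v_\xi=\log(K(2\pi)^a\nu_\xi(\theta))$. By (A.12),
$$Q\to V^{-1}(\mathcal Ee^{-v_\xi})-G_\xi\quad\text{in }C^1(\mathcal X).$$
The domination (B.1) still holds, because $M\sigma^s$ is bounded. It also allows differentiation under the limiting expectation. Therefore
$$\nabla U_M^\phi\to\mathbb E[\chi'(v_\xi)\nabla v_\xi],$$
where
$$\chi(v)=e^v\int_0^\infty e^{-e^vt}\,\bar\phi(t)\,dt,\qquad\bar\phi(t)=\mathbb E\,\phi(V^{-1}(t)-G).$$
The function $\bar\phi$ is continuous, grows at most logarithmically at $0$, and grows at most polynomially at $\infty$. So $\chi$ is real analytic.

Apply this to the model (4.1) at $\xi=0$, with any $\zeta\in C_c^\infty(\mathbb R^s)$ such that $\mathbb E\zeta(\theta)=0$. By (2.1), $\nabla U(0)\to\mathbb E\zeta(\theta)=0$. The first statement of the theorem then forces
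$$\mathbb E\big[\chi'(\log K-|\theta|^2/2)\,\zeta(\theta)\big]=0$$
for every such $\zeta$. Hence $\chi'$ is constant on $(-\infty,\log K]$, and by analyticity $\chi$ is affine on $\mathbb R$.

Every affine $\chi$ arises from a function $\bar\phi$ that is affine in $\log t$. By uniqueness of Laplace transforms, $\bar\phi(t)=c_1\log t+c$ for some constants.

Comparing with (3.3), there is a constant $c_2$ such that $h=\phi-c_1\phi_s-c_2$ satisfies $\mathbb E\,h(z-G)=0$ for all $z$. Convolve this identity with the law of $G'$ and apply $(1+\partial_z)^{\lceil a\rceil}$. The result is $h=0$. $\square$
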